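\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Entanglement Increases the Zero-Rate Reliability of Gaussian and Sufficiently Noisy Classical Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that entanglement shared by sender and receiver strictly increases the reliability function, at all sufficiently small positive rates, of the following classical channels: the binary symmetric channel with crossover probability strictly between $(2-\sqrt2)/4\approx0.146$ and $1/2$; the Gaussian channel at every signal-to-noise ratio; and every discrete memoryless channel of positive capacity whose likelihood ratios are close enough to one, in terms of the number of inputs only. The exact zero-rate exponents of Shannon and of Shannon, Gallager and Berlekamp are thus not limits for assisted codes. We also extend Dalai's umbrella bound to codes assisted by maximally entangled states. It follows that such states give no zero-rate gain on the binary symmetric channel, and the same holds for the Gaussian channel.
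\end{abstract}

\section{Introduction}

Below the critical rate, the reliability function $E(R)$ of a memoryless channel is in general unknown. The main exception is its limit as $R\to0$. This was found by Shannon \cite{shannon} for the Gaussian channel, and by Shannon, Gallager and Berlekamp \cite{sgb} for discrete channels with no zero-error capacity. Dalai \cite{dalai} connected this limit with Lov\'asz's bound on the zero-error capacity \cite{lovasz}. His umbrella bound is finite at all rates above Lov\'asz's $\vartheta$ and, for the binary symmetric channel (BSC) among others, it is exact as $R\to0$.

Lov\'asz's bound remains true when sender and receiver share an arbitrary entangled state \cite{beigi,dsw}. So do the capacity formula \cite{bsst} and the sphere-packing bound \cite{matthews}. One may then expect the umbrella bound, and the zero-rate exponent of the BSC, to be unaffected as well. Entanglement is known to increase the zero-error capacity of some specially constructed channels \cite{lmmor}. To our knowledge, no gain in exponent was known for the BSC or for the Gaussian channel.

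In this paper we show that the answer depends on the shared state. With maximally entangled states of any dimension, the umbrella bound holds unchanged (Theorem~\ref{th:umbrella}). With general states, the classical zero-rate exponent is exceeded on the BSC with crossover probability in $((2-\sqrt2)/4,1/2)$ (Theorem~\ref{th:bsc}). It is also exceeded on every Gaussian channel and on all sufficiently noisy discrete channels of positive capacity (Theorem~\ref{th:noisy}). We do not determine the assisted exponent exactly, and the BSC with smaller crossover probability remains open.

\section{Basic notions}

\subsection{Reliability with and without entanglement}

Let $W(y|x)$ be a discrete memoryless channel (DMC) with input alphabet $\mathcal X=\{1,\dots,K\}$, and write $W(\by|\bx)$ for its extension to sequences. We also consider the Gaussian channel with signal-to-noise ratio $\gamma>0$. It adds independent standard normal noise to real inputs, and every transmitted sequence of length $n$ must satisfy $\|\bx\|^2\le n\gamma$. For this channel, sums over outputs are integrals. Logarithms are natural, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the trace, Hilbert--Schmidt and operator norms.

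In an \emph{assisted code} with $M$ messages and block-length $n$, the two parties share a finite-dimensional pure state which does not depend on the message. To send $m$, the sender performs on her part a measurement depending on $m$. It has finitely many outcomes, labelled by input sequences $\bx$, and she transmits the outcome. The receiver's part is left in an unnormalized state $\omega_{m,\bx}\ge0$, and
\begin{equation}
\sum_{\bx}\omega_{m,\bx}=\omega\qquad\text{for all }m,
\label{eq:dec}
\end{equation}
where $\omega$ is his reduced state. Conversely, every family of decompositions \eqref{eq:dec} of a state $\omega$ can be realized in this way \cite{hjw}. On seeing $\by$, the receiver performs a measurement $\{\Pi_m(\by)\}$. Hence
\begin{equation}
P_{e|m}=\sum_{\by}\Tr\sigma_m(\by)\big(I-\Pi_m(\by)\big),\qquad
\sigma_m(\by)=\sum_{\bx}W(\by|\bx)\,\omega_{m,\bx},
\end{equation}
and $P_{e,\max}=\max_mP_{e|m}$. The assisted reliability function is
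\begin{equation}
E^*(R)=\limsup_{n\to\infty}-\frac1n\log\inf P_{e,\max},
\end{equation}
where the infimum is over assisted codes of length $n$ with $M\ge e^{nR}$. We write $E_{\rm me}(R)$ if only maximally entangled states are allowed, that is, if $\omega$ must be a multiple of the identity. In dimension one we recover $E(R)$. Thus $E\le E_{\rm me}\le E^*$. These functions are non-increasing, and the argument $0^+$ denotes their limit as $R\to0$. An inequality $E^*(0^+)>E(0^+)$ implies $E^*(R)>E(R)$ for all sufficiently small $R>0$.

\subsection{Bhattacharyya distances and scalar products}

For input symbols or sequences, set
\begin{equation}
g(x,x')=\sum_y\sqrt{W(y|x)W(y|x')},\qquad d(x,x')=-\log g(x,x').
\end{equation}
If all distances of a DMC are finite, then \cite{sgb}
\begin{equation}
E(0^+)=\max_P\sum_{x,x'}P(x)P(x')\,d(x,x').
\label{eq:sgb}
\end{equation}
For the Gaussian channel, $d(x,x')=(x-x')^2/8$ and $E(0^+)=\gamma/4$ \cite{shannon}. A DMC is \emph{pairwise reversible} if, whenever $g(x,x')>0$, the function $\log(W(y|x)/W(y|x'))$ has mean zero under the tilted distribution $\sqrt{W(y|x)W(y|x')}/g(x,x')$.

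For $\rho\ge1$, Dalai's $\vartheta(\rho)$ \cite{dalai} is the least number for which there are unit vectors $\tilde\psi_x$ and $f$ with
\begin{equation}
|\tilde\psi_x^\dagger\tilde\psi_{x'}|\le g(x,x')^{1/\rho},\qquad f^\dagger\tilde\psi_x\ge e^{-\vartheta(\rho)/2}
\label{eq:rep}
\end{equation}
for all $x,x'$. (We have chosen the phases so that $f^\dagger\tilde\psi_x$ is positive.) The umbrella bound states that $E(R)\le2\rho\vartheta(\rho)$ for $R>\vartheta(\rho)$, without the factor $2$ for pairwise reversible channels.

Our codes are obtained by concatenation. An \emph{inner alphabet of length $L$} is a finite family of decompositions $\{\omega_{j,\bx}\}$ of one state, indexed by $j$, in which the $\bx$ are admissible input sequences of length $L$. We assume that all the operators $\sigma_j(\by)$ are positive definite, and define
\begin{equation}
\delta(j,k)=-\log\sum_{\by}\Tr\sigma_j(\by)^{1/2}\sigma_k(\by)^{1/2}\in[0,\infty).
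\end{equation}
The next lemma is the zero-rate case of Holevo's expurgated bound \cite{holevo}. We include its proof for completeness.

\begin{lemma}\label{lem:outer}
For every inner alphabet of length $L$ and every distribution $P$ on it,
\begin{equation}
E^*(0^+)\ge\frac1L\sum_{j,k}P(j)P(k)\,\delta(j,k).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given positive definite $\sigma_1,\dots,\sigma_M$, let $V_m=\sigma_m^{1/2}$, $V=\sum_mV_m$ and $\Pi_m=V^{-1/2}V_mV^{-1/2}$. Then
\begin{align*}
\Tr\sigma_m\Pi_m+\Tr V_mV&=\|V_mV^{-1/2}V_m^{1/2}\|_2^2+\|V_m^{1/2}V^{1/2}\|_2^2\\
&\ge2\Tr V_mV^{-1/2}V_mV^{1/2}\ge2\Tr V_m^2 .
\end{align*}
The last step follows from $s+1/s\ge2$ in an eigenbasis of $V$. Therefore
\begin{equation}
\Tr\sigma_m(I-\Pi_m)\le\sum_{m'\ne m}\Tr\sigma_m^{1/2}\sigma_{m'}^{1/2}.
\label{eq:holevo}
\end{equation}

Let $\bar\delta$ be the average of $\delta$ under $P\times P$, and fix $\zeta>0$. A word of $n$ inner symbols is sent with $n$ copies of the state, and $\delta$ is additive over its symbols. Two independent words drawn from $P^n$ are at distance less than $n(\bar\delta-\zeta)$ with exponentially small probability. By random selection and expurgation, for every small $r>0$ and all large $n$ there are $\lceil e^{nr}\rceil$ words with no such pair. Applying \eqref{eq:holevo} for each output sequence gives $E^*(r/L)\ge(\bar\delta-\zeta-r)/L$. Now let $r\to0$ and then $\zeta\to0$.
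\end{IEEEproof}

\section{The umbrella bound with maximal entanglement}

We measure the departure of a state from maximal entanglement by
\begin{equation}
\Delta=\log\big(\|\omega\|_\infty/\Tr\omega^2\big)\ge0,
\end{equation}
which is zero when $\omega$ is a multiple of the identity.

\begin{theorem}\label{th:umbrella}
For any DMC, any $\rho\ge1$ and any assisted code of length $n$ with $M>e^{n\vartheta(\rho)}$ messages,
\begin{equation}
P_{e,\max}\ge\tfrac18\,e^{-\Delta}\big(e^{-n\vartheta(\rho)}-1/M\big)^{2\rho}.
\end{equation}
If the channel is pairwise reversible then, with $c_W$ depending only on $W$,
\begin{equation}
P_{e,\max}\ge\tfrac14\,e^{-\Delta-c_W\sqrt n}\big(e^{-n\vartheta(\rho)}-1/M\big)^{\rho}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:me}
The umbrella bound holds for $E_{\rm me}$. For every BSC with crossover probability in $(0,1/2)$ and for every Gaussian channel, $E_{\rm me}(0^+)=E(0^+)$. The same upper bounds hold for all sequences of assisted codes with $\Delta=o(n)$.
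\end{corollary}

\begin{IEEEproof}
By \eqref{eq:dec}, for any two messages
\begin{equation}
q_{m,m'}(\bx,\bx')=\Tr(\omega_{m,\bx}\,\omega_{m',\bx'})/\Tr\omega^2
\label{eq:kernel}
\end{equation}
is a probability distribution. Let $\EE_{m,m'}$ be the associated expectation, and put $\kappa(\bx,\bx')=\sum_{\by}\min\{W(\by|\bx),W(\by|\bx')\}$.

We first relate $q_{m,m'}$ to the probability of error. Fix $m\ne m'$ and $\by$, and write $\Pi=\Pi_m(\by)$. Inserting $I=(I-\Pi)+\Pi$ in $\|\omega_{m,\bx}^{1/2}\,I\,\omega_{m',\bx'}^{1/2}\|_2^2$ gives
\[
\Tr\omega_{m,\bx}\omega_{m',\bx'}\le2\Tr\omega_{m,\bx}(I-\Pi)\omega_{m',\bx'}(I-\Pi)+2\Tr\omega_{m,\bx}\Pi\,\omega_{m',\bx'}\Pi .
\]
Multiply by $\min\{W(\by|\bx),W(\by|\bx')\}$ and sum over $\bx,\bx',\by$. In the first term, bound the minimum by $W(\by|\bx)$, sum over $\bx'$, and use $(I-\Pi)\omega(I-\Pi)\le\|\omega\|_\infty(I-\Pi)$. This term contributes at most $2\|\omega\|_\infty P_{e|m}$. Since $\Pi\le I-\Pi_{m'}(\by)$, the second contributes at most $2\|\omega\|_\infty P_{e|m'}$ in the same way. Thus
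\begin{equation}
\EE_{m,m'}\,\kappa\le4e^{\Delta}P_{e,\max}.
\label{eq:overlap}
\end{equation}

We now follow \cite{dalai}. Take vectors as in \eqref{eq:rep} and let $\tilde\Psi_{\bx}=\bigotimes_i\tilde\psi_{x_i}$. Regarding operators as vectors with the Hilbert--Schmidt product, set
\[
U_m=\sum_{\bx}\frac{\omega_{m,\bx}}{\|\omega\|_2}\otimes\tilde\Psi_{\bx},\qquad F=\frac{\omega}{\|\omega\|_2}\otimes f^{\otimes n}.
\]
Then $F$ is a unit vector, $F^\dagger U_m\ge e^{-n\vartheta(\rho)/2}$, and $|U_m^\dagger U_{m'}|\le\EE_{m,m'}\,g^{1/\rho}\le1$. Hence
\[
M^2e^{-n\vartheta(\rho)}\le\Big\|\sum_mU_m\Big\|^2\le M+M^2\max_{m\ne m'}\EE_{m,m'}\,g^{1/\rho}.
\]
The Cauchy--Schwarz inequality gives $\kappa\ge g^2/2$. For a pairwise reversible channel we have instead $\kappa\ge g\,e^{-c_W\sqrt n}$. Indeed, if $g>0$, then $\kappa/g$ is the tilted mean of $e^{-|J|/2}$, where the log-likelihood ratio $J$ has mean zero and variance $O(n)$. Both claims of the theorem now follow from \eqref{eq:overlap} and Jensen's inequality.

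For the corollary, let $n\to\infty$ to obtain the umbrella bound. The BSC is pairwise reversible. If $d$ is the distance between its inputs, two unit vectors with scalar product $e^{-d/\rho}$ and their bisector give
\[
\vartheta(\rho)\le-\log\frac{1+e^{-d/\rho}}2\le\frac d{2\rho}.
\]
So the exponent is at most $d/2=E(0^+)$ at every positive rate.

For the Gaussian channel, replace $\tilde\Psi_{\bx}$ by $\bx$ in $U_m$. Then $\|U_m\|^2\le n\gamma$. Since $\|\sum_mU_m\|^2\ge0$, some pair $m\ne m'$ satisfies $\EE_{m,m'}\langle\bx,\bx'\rangle\ge-n\gamma/(M-1)$, and so $\EE_{m,m'}\|\bx-\bx'\|^2\le2n\gamma M/(M-1)$. Here $\kappa$ is twice the standard normal tail at $\|\bx-\bx'\|/2$, a convex decreasing function of $\|\bx-\bx'\|^2$. At any positive rate, Jensen's inequality gives $\EE_{m,m'}\kappa\ge e^{-n\gamma/4-o(n)}$, and \eqref{eq:overlap} completes the proof.
\end{IEEEproof}

\section{Codes beyond the zero-rate exponent}

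\subsection{The shared state}

Let $X,Y,Z$ be the Pauli matrices. On $N$ qubits let $T=Z_1+\dots+Z_N$ and, for $0<\beta<1$, take the Curie--Weiss state
\begin{equation}
\omega=\frac{\exp(\beta T^2/2N)}{\Tr\exp(\beta T^2/2N)}.
\label{eq:cw}
\end{equation}
The shared state is $\sum_\xi\sqrt{\omega(\xi)}\,|\xi\rangle|\xi\rangle$, with $\xi$ running over the computational basis. About the denominator in \eqref{eq:cw} we only use that it is at least $2^N$.

An inner symbol is a triple $j=(S,x^+,x^-)$, where $S=X\cos\alpha+Y\sin\alpha$ for some angle $\alpha$, and $x^\pm$ are input sequences of a fixed length $b$. The sender measures each of her qubits in the eigenbasis of the transpose of $S$. For each outcome $\pm1$ she transmits $x^\pm$. Splitting the output into $N$ groups $y_i$ of $b$ letters, we get
\begin{equation}
\sigma_j(\by)=\omega^{1/2}\Big(\bigotimes_{i=1}^NA(y_i)\Big)\omega^{1/2},\qquad
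A(y)=W(y|x^+)\frac{I+S}2+W(y|x^-)\frac{I-S}2 .
\end{equation}
For a second symbol $k=(S',x'^+,x'^-)$ we write $B$ in place of $A$. We abbreviate $\bigotimes_iA(y_i)$ by $A^{\otimes N}$. If
\begin{equation}
D(j,k)=\liminf_{N\to\infty}\delta(j,k)/N,
\end{equation}
then Lemma~\ref{lem:outer} gives, for every distribution $P$ on finitely many symbols,
\begin{equation}
E^*(0^+)\ge\frac1b\sum_{j,k}P(j)P(k)\,D(j,k).
\label{eq:outer}
\end{equation}

We estimate $D$ by means of the Hubbard--Stratonovich identity \cite{hubbard}. For $a>0$ and any real $\eta$,
\begin{equation}
\exp\Big(\frac{aT^2}{2N}\Big)=\sqrt{\frac N{2\pi a}}\int_{-\infty}^{\infty}e^{-Nu^2/2a}\,\big(e^{uZ}\big)^{\otimes N}\,dh,\qquad u=h+i\eta .
\label{eq:hs}
\end{equation}
The factor $e^{i\eta Z}$ rotates one measurement with respect to the other. Since the left side does not depend on $\eta$, each pair of symbols can be analysed with its own rotation, at a price quadratic in $\eta$. This freedom is the source of the gain.

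\subsection{The binary symmetric channel}

\begin{theorem}\label{th:bsc}
For the BSC with crossover probability $p\in(0,1/2)$, let $\beta=4p(1-p)$ and $d=-\frac12\log\beta$, so that $E(0^+)=d/2$. Define
\begin{equation}
D_p(\alpha)=\max_{\eta\in\mathbb R}\Big[-\frac12\log\Big(1-(1-\beta)\sin^2\big(\tfrac\alpha2+\eta\big)\Big)-\frac{\eta^2}{2\beta}\Big].
\end{equation}
Then, for every $\alpha$,
\begin{equation}
E^*(0^+)\ge\tfrac14\big(d+D_p(\alpha)+D_p(\pi-\alpha)\big).
\label{eq:bsc}
\end{equation}
In particular, $E^*(0^+)>E(0^+)$ if $(2-\sqrt2)/4<p<1/2$.
\end{theorem}

\begin{IEEEproof}
Use \eqref{eq:cw} with this $\beta$. Let $b=1$, and let $x^+$ and $x^-$ be the two inputs in every symbol. With $\theta=1-2p$, so that $\theta^2=1-\beta$, we have $A(y)=(I\pm\theta S)/2$ and $B(y)=(I\pm\theta S')/2$, where the sign depends on $y$. Let $\alpha$ be the angle of $S$ minus that of $S'$.

By polar decomposition,
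\[
\Tr\sigma_j^{1/2}\sigma_k^{1/2}\le\|\sigma_j^{1/2}\sigma_k^{1/2}\|_1=\|(A^{1/2})^{\otimes N}\omega\,(B^{1/2})^{\otimes N}\|_1 .
\]
Inserting \eqref{eq:hs} with $a=\beta$ and using the triangle inequality, we obtain
\begin{equation}
e^{-\delta(j,k)}\le\sqrt{\frac N{2\pi\beta}}\int\Big(e^{(\eta^2-h^2)/2\beta}\phi(u)\Big)^Ndh,\qquad
\phi(u)=\frac12\sum_y\|A(y)^{1/2}e^{uZ}B(y)^{1/2}\|_1 .
\label{eq:fid}
\end{equation}
A $2\times2$ matrix satisfies $\|V\|_1^2=\Tr V^\dagger V+2|\det V|$. For $V=A^{1/2}e^{uZ}B^{1/2}$ and either output, $|\det V|=\beta/4$. Moreover $e^{\bar uZ}Se^{uZ}=e^{-2i\eta Z}S$ is $S$ rotated by $2\eta$, so $\Tr V^\dagger V=\frac12(\cosh2h+\theta^2\cos(\alpha+2\eta))$. Therefore
\[
\phi(u)^2=s+\sinh^2h,\qquad s=1-\theta^2\sin^2(\alpha/2+\eta)\in[\beta,1].
\]
By Bernoulli's inequality,
\[
\phi(u)^2\le s\,(1+\beta^{-1}\sinh^2h)\le s\,(\cosh h)^{2/\beta}\le s\,e^{h^2/\beta}.
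\]
Apply this to $N-1$ of the $N$ factors in \eqref{eq:fid}. The remaining factor is integrable in $h$. Optimizing over $\eta$ gives $D(j,k)\ge D_p(\alpha)$.

The function $D_p$ is even and $2\pi$-periodic, and $D_p(\pi)\ge d$. The uniform distribution on the angles $0,\alpha,\pi,\pi+\alpha$ in \eqref{eq:outer} thus gives \eqref{eq:bsc}.

Finally, let $\alpha=2\tau$ be small. Choose $\eta=\tau\beta\theta^2/(1-\beta\theta^2)$ in $D_p(\alpha)$, and $\eta=\tau\theta^2/(1+\theta^2)$ in $D_p(\pi-\alpha)$. Then
\[
D_p(\alpha)+D_p(\pi-\alpha)\ge d+\frac{\theta^2\tau^2}2\Big(\frac1{1-\beta\theta^2}-\frac1{\beta(1+\theta^2)}\Big)-O(\tau^4).
\]
The bracket is positive exactly when $\beta>1/2$, that is, when $p>(2-\sqrt2)/4$.
\end{IEEEproof}

For example, if $p=1/4$, the choice $\alpha=\pi/2$, $\eta=0.11$ gives $E^*(0^+)\ge0.0732$, whereas $E(0^+)=0.0719\ldots$. For all $p$ in the stated range, the bound $E(R)\le\rho\vartheta(\rho)$ fails for $E^*$ when $\rho$ is large. By Corollary~\ref{cor:me}, it cannot be violated with $\Delta=o(n)$.

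\subsection{Gaussian and noisy channels}

\begin{theorem}\label{th:noisy}
(i) There is an absolute constant $c>0$ such that, for the Gaussian channel with any $\gamma>0$,
\begin{equation}
E^*(0^+)\ge\gamma/4+c\min\{\gamma,1\}.
\end{equation}
(ii) For every $K\ge2$ there are $\varepsilon_K,c_K>0$ with the following property. If a DMC has $K$ inputs and $W(y|x)\le e^{\varepsilon_K}W(y|x')$ for all $x,x',y$, then
\begin{equation}
E^*(0^+)\ge(1+c_K)\,E(0^+).
\end{equation}
\end{theorem}

For these channels we estimate $\delta$ directly, without passing to the trace norm. The estimate concerns symbols in which each qubit controls a weak signal.

\begin{lemma}\label{lem:weak}
Let $\beta=2/3$. There are absolute constants $\varepsilon_0,C>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. Let $j,k$ be symbols with $S,S'\in\{X,Y\}$. Suppose that the output distribution of each of $x^\pm,x'^\pm$ has a positive density $e^{\ell}$ with respect to one probability measure $Q$, with
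\begin{equation}
\EE_Q\,e^{|\ell|/\varepsilon}\le2e^4 .
\label{eq:mom}
\end{equation}
Suppose also that $d(x^+,x'^+)=d(x^-,x'^-)=d_0$ and $d(x^+,x'^-)=d(x^-,x'^+)=d_1$, and put $\lambda=(d_1-d_0)/2$. Then
\begin{equation}
D(j,k)\ge\begin{cases}d_0-C\varepsilon^{9/2},&S=S',\\[2pt]\frac12(d_0+d_1)+\frac12\lambda^2-C\varepsilon^{9/2},&S\ne S'.\end{cases}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We define $A$ and $B$ using densities with respect to $Q$, which does not change $\delta$. For a $2\times2$ matrix function of the output, write $\langle V\rangle=\frac12\EE_Q\Tr V$. All implied constants below are absolute.

\emph{Preliminary estimates.} Let $\Lambda$ be the sum of the four functions $|\ell|$. By \eqref{eq:mom} and H\"older's inequality, $\EE_Q\Lambda^re^{s\Lambda}=O(\varepsilon^r)$ for any fixed $r,s\ge0$ and small $\varepsilon$. This bounds all Taylor remainders in what follows.

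Write $H=\log A=a_0I+a_1S$ and $H'=\log B=b_0I+b_1S'$. If $w^\pm,w'^\pm$ are the four densities, then $\sqrt{w^+}-\sqrt{w^-}=a_1+O(\Lambda^2e^\Lambda)$, and similarly for $b_1$. Two densities at distance $d$ satisfy $1-e^{-d}=\frac12\EE_Q(\sqrt w-\sqrt{w'})^2$, so $d_0,d_1=O(\varepsilon^2)$. From
\[
\EE_Q\big(\sqrt{w^+}-\sqrt{w^-}\big)\big(\sqrt{w'^+}-\sqrt{w'^-}\big)=2e^{-d_0}-2e^{-d_1}
\]
we then get $\EE_Qa_1b_1=4\lambda+O(\varepsilon^3)$. Set $\nu=\lambda\Tr(ZSS')/2i$. This is $0$ if $S=S'$ and $\pm\lambda$ otherwise, and it changes sign when $j$ and $k$ are exchanged. We have
\begin{equation}
\langle ZHH'\rangle=-\langle ZH'H\rangle=4i\nu+O(\varepsilon^3).
\label{eq:comm}
\end{equation}

Let $g_*=\langle A^{1/2}B^{1/2}\rangle=1-O(\varepsilon^2)$. It equals $e^{-d_0}$ if $S=S'$, and $e^{-(d_0+d_1)/2}\cosh\lambda$ otherwise. Since $\log\cosh\lambda\le\lambda^2/2$, it is enough to prove
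\begin{equation}
D(j,k)\ge-\log g_*+\nu^2-O(\varepsilon^{9/2}).
\label{eq:goal}
\end{equation}

\emph{Interpolation.} On the strip $|\re z|\le1$ define
\[
G(z)=A^{z/4}\,e^{i\nu z^2Z/6}\,B^{-z/4},\qquad
\Phi(z)=\sigma_j^{(1-z)/4}\,G(z)^{\otimes N}\,\sigma_k^{(1+z)/4}.
\]
We view $\Phi(z)$ as a vector with squared norm $\|\Phi\|^2=\EE_{Q^N}\Tr\Phi^\dagger\Phi$. Then $\|\Phi(0)\|^2=e^{-\delta(j,k)}$. For fixed $N$, the function $\Phi$ is continuous on the strip and analytic inside it, and it grows at most exponentially in $|\im z|$. Hirschman's form of the three-lines theorem \cite{hirschman}, that is, the Poisson inequality for the subharmonic function $\log\|\Phi\|$, gives
\begin{equation}
-\delta(j,k)\le\int\big(\log\|\Phi(-1+it)\|+\log\|\Phi(1+it)\|\big)\,\mu(dt),
\label{eq:poisson}
\end{equation}
where $\mu(dt)=dt/(2\cosh(\pi t/2))$ is a probability measure. Dropping unitary factors,
\[
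\|\Phi(-1+it)\|=\big\|(A^{1/2})^{\otimes N}\,\omega^{1/2}\,\big(A^{(-1+it)/4}e^{v_tZ}B^{1/4}\big)^{\otimes N}\big\|,\qquad
v_t=\frac{\nu t}3+\frac{i\nu(1-t^2)}6 .
\]
Taking adjoints shows that $\|\Phi(1+it)\|$ is the same expression with $j$ and $k$ exchanged. We therefore consider only the first line.

For complex $u,v$ let
\[
f_t(u,v)=\langle VV^\dagger\rangle,\qquad V=A^{1/2}e^{uZ}A^{(-1+it)/4}e^{vZ}B^{1/4}.
\]
Apply \eqref{eq:hs} to $\omega^{1/2}$, with $a=1/3$ and $\eta=-2\nu/3$. The triangle inequality gives
\begin{equation}
\|\Phi(-1+it)\|\le\sqrt N\int e^{N\psi_t(h)/2}\,dh,\qquad
\psi_t(h)=\log f_t(h+i\eta,v_t)-3h^2+3\eta^2 .
\label{eq:single}
\end{equation}

\emph{The single-letter bound.} Bounding each factor of $V$ in operator norm, we get $f_t(u,v)=O(e^{2|\re u|+2|\re v|})$. Hence, for all $t$ and $h$,
\begin{equation}
\psi_t(h)\le O(1+\varepsilon^2|t|)-h^2 .
\label{eq:crude}
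\end{equation}
Let $t_0=\varepsilon^{-1/10}$. We claim that, for $|t|\le t_0$ and all real $h$,
\begin{equation}
\psi_t(h)\le\log g_*-\nu^2+O(\varepsilon^{9/2}).
\label{eq:fine}
\end{equation}
By \eqref{eq:crude}, this holds once $|h|$ exceeds an absolute constant. So we may assume that $u$ and $v$ lie in a fixed bounded set.

The function $f_t$ is a linear combination of the exponentials $e^{\pm u\pm\bar u\pm v\pm\bar v}$. Its coefficients differ by $O(\varepsilon t_0)$ from those for $A=B=I$, in which case $f_t=\cosh(2\re(u+v))$. Therefore the second derivatives of $\log f_t-\log\cosh(2\re(u+v))$, with respect to the real and imaginary parts of $u$ and $v$, are $O(\varepsilon t_0)$ on our bounded set.

At the origin $f_t=g_*$, and the Wirtinger derivatives are
\begin{align*}
\partial_uf_t&=\langle ZA^{(-1+it)/4}B^{1/2}A^{(3-it)/4}\rangle=-\nu(t+2i)+O(\varepsilon^3t_0^3),\\
\partial_vf_t&=\langle ZB^{1/2}A^{1/2}\rangle=-i\nu+O(\varepsilon^3).
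\end{align*}
To see this, expand to second order in $H$ and $H'$. All terms have zero trace except those in \eqref{eq:comm}. Taylor's formula and $\log\cosh2x\le2x^2$ now give
\[
\log f_t(h+i\eta,v)\le\log g_*-2\nu th+4\nu\eta+2\nu\im v+2(h+\re v)^2+\mathcal R,
\]
where $\mathcal R=O(\varepsilon^3t_0^3)(|u|+|v|)+O(\varepsilon t_0)(|u|+|v|)^2$. For our $\eta$ and $v=v_t$, with $\tilde h=h+\nu t/3$,
\[
4\nu\eta+3\eta^2=-\frac{4\nu^2}3,\qquad
2\nu\im v_t=\frac{\nu^2(1-t^2)}3,\qquad
-2\nu th+2\tilde h^2-3h^2=-\tilde h^2+\frac{\nu^2t^2}3 .
\]
Adding these, we find $\psi_t(h)\le\log g_*-\nu^2-\tilde h^2+\mathcal R$. Since $|u|+|v_t|\le|\tilde h|+O(\varepsilon^2t_0^2)$, for small $\varepsilon$ we have $\mathcal R\le\tilde h^2+O(\varepsilon^5t_0^5)$. This proves \eqref{eq:fine}.

\emph{Conclusion.} Let $m(t)$ be the right side of \eqref{eq:fine} for $|t|\le t_0$, and the bound $O(1+|t|)$ given by \eqref{eq:crude} otherwise. In \eqref{eq:single}, use $\psi_t\le m(t)$ for $N-1$ factors and \eqref{eq:crude} for the last one. We obtain
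\[
\log\|\Phi(\pm1+it)\|\le\tfrac12(N-1)\,m(t)+\tfrac12\log N+O(1+|t|).
\]
Then \eqref{eq:poisson} gives $D(j,k)\ge-\int m\,d\mu$. The range $|t|>t_0$ contributes $O(e^{-t_0})$, and \eqref{eq:goal} follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:noisy}]
(i) Use the four symbols $(S,\pm\varepsilon,\mp\varepsilon)$, $S\in\{X,Y\}$, with equal probabilities. If $Q$ is the standard normal law, then $\ell(y)=\pm\varepsilon y-\varepsilon^2/2$, and \eqref{eq:mom} holds for $\varepsilon\le1$. Here $\{d_0,d_1\}=\{0,\varepsilon^2/2\}$ and $\lambda^2=\varepsilon^4/16$. We fix $\varepsilon$ so small that, by Lemma~\ref{lem:weak}, the average of $D$ is at least
\[
\frac{\varepsilon^2}4+\frac{\varepsilon^4}{64}-C\varepsilon^{9/2}\ge\frac{\varepsilon^2}4+\frac{\varepsilon^4}{128}.
\]
If $\gamma\le\varepsilon^2$, pad each inner block with zeros to length $\lceil N\varepsilon^2/\gamma\rceil$. Lemma~\ref{lem:outer} then gives $E^*(0^+)\ge\gamma/4+\gamma\varepsilon^2/128$.

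If $\gamma>\varepsilon^2$, append to each block one input $\pm\sqrt{N(\gamma-\varepsilon^2)}$, whose sign is a further uniform component of the inner symbol. This respects the power constraint and adds $N(\gamma-\varepsilon^2)/4$ to the average of $\delta$. Hence $E^*(0^+)\ge\gamma/4+\varepsilon^4/128$.

(ii) Write $\varepsilon=\varepsilon_K\le\min\{\varepsilon_0,\log2\}$ and $E_0=E(0^+)$. We discard the outputs of probability zero, and we may assume $E_0>0$. Let
\[
\ell_x(y)=\log\frac{W(y|x)}{W(y|1)},\qquad s=\max_x\EE\,\ell_x^2,\qquad r=\lfloor\varepsilon^2/s\rfloor,
\]
with expectations under $W(\cdot|1)$. Since $|\ell_x|\le\varepsilon$, we have $r\ge1$ and $\varepsilon^2/2\le rs\le\varepsilon^2$. For the maximizing $x$, $d(x,1)\ge\frac12\EE(e^{\ell_x/2}-1)^2\ge s/16$. By \eqref{eq:sgb}, $E_0\ge s/32$, and so
\begin{equation}
rE_0\ge\varepsilon^2/64 .
\label{eq:size}
\end{equation}

Let $P$ attain \eqref{eq:sgb}. To draw a symbol, choose $x_1,x_2$ independently from $P$, and $S$ uniformly from $\{X,Y\}$. Let $x^+$ consist of $r$ copies of $x_1$ followed by $r$ copies of $x_2$, and let $x^-$ have the two halves exchanged. Thus $b=2r$.

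We check \eqref{eq:mom} for $Q=W(\cdot|1)^{\otimes2r}$. The inequalities $1+u\le e^u\le1+u+u^2$ for $|u|\le1$, together with $\EE e^{\ell_x}=1$, give $|\EE\ell_x|\le s$. They then give $\EE e^{\pm\ell_x/\varepsilon}\le e^{2s/\varepsilon^2}$. Multiplying $2r$ such bounds and adding the two signs yields \eqref{eq:mom}.

If a second symbol is drawn independently, with letters $x_3,x_4$, then
\[
d_0=r\big(d(x_1,x_3)+d(x_2,x_4)\big),\qquad d_1=r\big(d(x_1,x_4)+d(x_2,x_3)\big).
\]
Both have mean $2rE_0$. When $x_3=x_1$ and $x_4=x_2$, we have $\lambda=r\,d(x_1,x_2)$. The mean of $\lambda^2$ is therefore at least
\[
r^2\sum_{x,x'}\big(P(x)P(x')d(x,x')\big)^2\ge(rE_0)^2/K^2 .
\]
By Lemma~\ref{lem:weak}, the average of $D$ is at least $2rE_0+(rE_0)^2/(4K^2)-C\varepsilon^{9/2}$. By \eqref{eq:size}, if $\varepsilon$ is small enough in terms of $K$, the last term is at most half of the middle one. Now \eqref{eq:outer} and \eqref{eq:size} give the claim with $c_K=\varepsilon^2/(1024K^2)$.
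\end{IEEEproof}

\section{Connections with other results in channel theory}

A first comment concerns the zero-error theory. Entanglement can increase the number of messages sent with no error in one use of a classical channel \cite{clmw}, and also the zero-error capacity \cite{lmmor}. The latter result already gives $E^*\ne E$ for certain channels built from special graphs. A gain in the success probability of a single use was demonstrated in \cite{prevedel}, and the choice of the shared state in one-shot zero-error communication is studied in \cite{mancinska}. The channels of Theorems~\ref{th:bsc} and~\ref{th:noisy} have complete confusability graphs, so the zero-error constructions give nothing for them.

The kernel \eqref{eq:kernel} comes from the same literature. Scalar products of the form $\Tr\omega_{m,\bx}\omega_{m',\bx'}$ were used by Beigi \cite{beigi} to extend Lov\'asz's bound, and their non-negativity was used in \cite{cmrssw} to extend Schrijver's refinement. Those results hold for every finite-dimensional state, which agrees with \eqref{eq:overlap}: if $P_{e,\max}=0$, the factor $e^\Delta$ plays no role. Theorem~\ref{th:bsc} shows that this factor cannot be dropped when the error is only exponentially small. The quantity $\Delta$ is a difference of two R\'enyi entropies, a variant of the entanglement spread of Hayden and Winter \cite{hw}.

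It is also useful to compare with the expurgated bound \cite{gallager}. At some positive rates it can be improved by classical codes, as Dalai and Polyanskiy showed for typewriter channels \cite{dp}. As $R\to0$ it equals \eqref{eq:sgb}, and no classical code improves on it. Theorem~\ref{th:noisy} covers the very noisy channels of Reiffen \cite{reiffen} and the Gaussian channel with $\gamma\to0$, two limits in which the classical reliability function is known at all rates. In both limits the ratio $E^*(0^+)/E(0^+)$ stays bounded away from one. In the other direction, the sphere-packing bound holds even for non-signalling codes \cite{matthews}, so entanglement gives no gain on a DMC above the critical rate.

The state \eqref{eq:cw} has a physical interpretation, which is not needed in the proofs. Suppose that the sender measures $X$ on the BSC, and label the outputs by $y_i=\pm1$. With a maximally entangled state, the receiver's transverse observable $N^{-1/2}\sum_iy_iY_i$ has variance one. The Curie--Weiss weight enlarges the fluctuations of $T$ and reduces this variance, as in spin squeezing \cite{ku}. Symbols that use different bases thus become easier to distinguish. Hirschman's theorem, by which we quantified the effect in Lemma~\ref{lem:weak}, has been used for trace inequalities by Sutter, Berta and Tomamichel \cite{sbt}.

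Two questions remain. The first is the exact value of $E^*(0^+)$. For the BSC, it lies between \eqref{eq:bsc} and the sphere-packing value $d$. We have not optimized the constants in Theorem~\ref{th:noisy}. The second is whether a gain persists on channels with little noise. In the proof of Theorem~\ref{th:bsc}, preserving the distance between opposite symbols limits $\beta$ to $4p(1-p)$, while a gain requires $\beta>1/2$. We do not know whether $E^*(0^+)=E(0^+)$ when $p$ is small.

\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol. 38, 1959.
\bibitem{sgb} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. II,'' \emph{Inf. Control}, vol. 10, 1967.
\bibitem{dalai} M. Dalai, ``An `umbrella' bound of the Lov\'asz-Gallager type,'' arXiv:1301.6340, 2013.
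\bibitem{lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{beigi} S. Beigi, ``Entanglement-assisted zero-error capacity is upper-bounded by the Lov\'asz $\vartheta$ function,'' \emph{Phys. Rev. A}, vol. 82, 2010.
\bibitem{dsw} R. Duan, S. Severini, and A. Winter, ``Zero-error communication via quantum channels, non-commutative graphs and a quantum Lov\'asz $\vartheta$ function,'' arXiv:1002.2514, 2010.
\bibitem{bsst} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{matthews} W. Matthews, ``A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{lmmor} D. Leung, L. Man\v{c}inska, W. Matthews, M. Ozols, and A. Roy, ``Entanglement can increase asymptotic rates of zero-error classical communication over classical channels,'' \emph{Commun. Math. Phys.}, vol. 311, 2012.
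\bibitem{hjw} L. P. Hughston, R. Jozsa, and W. K. Wootters, ``A complete classification of quantum ensembles having a given density matrix,'' \emph{Phys. Lett. A}, vol. 183, 1993.
\bibitem{holevo} A. S. Holevo, ``Reliability function of general classical-quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{hubbard} J. Hubbard, ``Calculation of partition functions,'' \emph{Phys. Rev. Lett.}, vol. 3, 1959.
\bibitem{hirschman} I. I. Hirschman, ``A convexity theorem for certain groups of transformations,'' \emph{J. Analyse Math.}, vol. 2, 1952.
\bibitem{clmw} T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, ``Improving zero-error classical communication with entanglement,'' \emph{Phys. Rev. Lett.}, vol. 104, 2010.
\bibitem{prevedel} R. Prevedel, Y. Lu, W. Matthews, R. Kaltenbaek, and K. J. Resch, ``Entanglement-enhanced classical communication over a noisy classical channel,'' \emph{Phys. Rev. Lett.}, vol. 106, 2011.
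\bibitem{mancinska} L. Man\v{c}inska, ``The right entanglement for perfect nonlocality and zero-error communication,'' arXiv:2610.06512, 2026.
\bibitem{cmrssw} T. Cubitt, L. Man\v{c}inska, D. E. Roberson, S. Severini, D. Stahlke, and A. Winter, ``Bounds on entanglement-assisted source-channel coding via the Lov\'asz $\vartheta$ number and its variants,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{hw} P. Hayden and A. Winter, ``Communication cost of entanglement transformations,'' \emph{Phys. Rev. A}, vol. 67, 2003.
\bibitem{gallager} R. G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 11, 1965.
\bibitem{dp} M. Dalai and Y. Polyanskiy, ``Bounds on the reliability function of typewriter channels,'' arXiv:1702.07703, 2017.
\bibitem{reiffen} B. Reiffen, ``A note on `very noisy' channels,'' \emph{Inf. Control}, vol. 6, 1963.
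\bibitem{ku} M. Kitagawa and M. Ueda, ``Squeezed spin states,'' \emph{Phys. Rev. A}, vol. 47, 1993.
\bibitem{sbt} D. Sutter, M. Berta, and M. Tomamichel, ``Multivariate trace inequalities,'' \emph{Commun. Math. Phys.}, vol. 352, 2017.
\end{thebibliography}

\end{document}
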